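# The Reduced PC-Algorithm without Walk-Summability: Sharp Locality Thresholds for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the skeleton of a high-dimensional linear structural equation model by conditioning on small sets of variables. Existing guarantees under local separation assume, directly or through walk-summability, that long paths carry little correlation. We derive this decay from a bound $K$ on the condition number of the model. The bound may be taken in any $\ell^q$ norm with $2\le q\le\infty$, and $q=\infty$ admits hubs with arbitrarily many strongly affected children. Let $\lambda$ be the faithfulness margin and $\gamma^*=\log(1/\lambda)/\log\{(K+1)/(K-1)\}$. If any two nodes are joined by boundedly many paths of length at most $\gamma$, the reduced PC-Algorithm succeeds with $O(\lambda^{-2}\log p)$ observations once $\gamma\ge(1+o(1))\gamma^*$. Below $(1-o(1))\gamma^*$, no estimator succeeds uniformly at any sample size. For $q=2$ and a class of graphs with many short paths, the threshold becomes $2\gamma^*$, and the factor 2 cannot be improved.

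## 1 Introduction

Directed acyclic graphs (DAGs) describe causal relations in systems such as gene regulatory networks, and often have to be estimated from observational data. The PC-Algorithm (Spirtes et al., 2000) does so by testing conditional independences. Its high-dimensional guarantees (Kalisch and Bühlmann, 2007) require conditioning sets as large as the maximum degree, and a strong faithfulness condition for all such sets.

Many large networks have few short paths between any two nodes. Anandkumar et al. (2012) used this property to learn walk-summable undirected models. Sondhi and Shojaie (2019) carried the idea over to DAGs with the reduced PC-Algorithm (rPC), which conditions on at most $\eta=O(1)$ variables. Their Theorem 1 assumes faithfulness of order $\eta$, bounded covariance and precision matrices, and local separation. It also assumes that long paths have exponentially small total weight, or that the matrix of edge weights has spectral norm below one. The latter condition is called directed walk-summability.

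The closest later work is by Chen, Drton and Shojaie (2023), who allow latent variables and refine the choice of separators. They assume that partial correlations given local separators are small, and verify this under directed walk-summability. Other recent guarantees concern polytrees (Wang et al., 2024), equal error variances (Gao et al., 2022; Daskalakis et al., 2025), or the number of exact independence tests (Franquesa Monés et al., 2026). These results do not say how far local separation must extend for small conditioning sets to suffice.

In this paper, we answer that question and improve the theorem of Sondhi and Shojaie in three ways. First, we remove both of their decay assumptions, for graph classes that include the usual locally tree-like random networks. Second, we weaken their spectral assumption, which together with faithfulness forces the maximum degree to be $O(\lambda^{-2})$. Our condition allows degree $p-1$ with $O(\log p)$ observations. Third, we determine the required radius of local separation, including its leading constant, with lower bounds that apply to every estimator.

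The proofs use two classical techniques for inverses of sparse matrices: polynomial approximation (Demko, Moss and Smith, 1984) and exponential weights (Combes and Thomas, 1973). The first gives the radius $2\gamma^*$. Reaching $\gamma^*$ takes a further argument, which shows that a well-conditioned DAG with few short paths automatically has small sums over directed paths.

Section 2 fixes notation, and Section 3 defines the separators. Section 4 states the results, and Section 5 discusses their limits. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Background

Let $G$ be a DAG on $V=\{1,\dots,p\}$. A *path* has distinct nodes and ignores edge directions unless it is called directed. A *walk* may repeat nodes. Cycles and distances refer to the skeleton unless stated otherwise. We write $an(F)$ for the set $F$ together with its ancestors. A path is *blocked* by $S$ if it has a non-collider in $S$ or a collider outside $an(S)$.

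We observe $n$ independent copies of $X$ from the structural equation model (SEM)
$$X_v=\sum_{u\in pa(v)}b_{uv}X_u+\sigma_v\xi_v ,$$
where $\sigma_v>0$ and the $\xi_v$ are independent with mean zero and variance one. Put $B_{vu}=b_{uv}$ and
$$L=\operatorname{diag}(\sigma)^{-1}(I-B).$$
The covariance matrix then satisfies $\Sigma^{-1}=L^TL$. Partial covariances and partial correlations $\rho(i,j\mid S)$ are those of linear regression residuals, with $i,j\notin S$ throughout. Sample versions are computed from $\hat\Sigma=n^{-1}\sum_kX^{(k)}X^{(k)T}$.

### 2.2 The Reduced PC-Algorithm

The procedure rPC-full starts from the complete graph. It deletes the edge $(i,j)$ if $|\hat\rho(i,j\mid S)|\le\alpha$ for some $S$ with $|S|\le\eta$, and so uses $O(p^{\eta+2})$ tests. The variant rPC-approx draws $S$ only from the current neighbours of $i$ and $j$. We analyze these procedures without modification.

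## 3 Local Separators

Call a path *short* if its length is at most $\gamma$.

**Definition 1.** Let $i$ and $j$ be non-adjacent. A set $S$ is a *$\gamma$-local d-separator* if it blocks every short path between them. It is a *$\gamma$-local ancestral separator* if every short path between them that lies within $an(\{i,j\}\cup S)$ has a non-collider in $S$.

The first notion is the one used in the proofs of Sondhi and Shojaie. Their main text refers to separators of the skeleton, but those are insufficient. For example, take edges $i\to c\to j$ and $c\leftarrow u_k\to j$ for $k=1,\dots,m$. Every non-adjacent pair has a skeleton separator of size at most two, yet blocking the paths of length at most three between $i$ and $j$ takes $m+1$ nodes.

The second notion is a local form of the moralization criterion of Lauritzen et al. (1990). It implies the first, because an unblocked path lies within $an(\{i,j\}\cup S)$. The following construction adapts Lemma 2 of Chen et al. (2023).

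**Lemma 1.** Label a non-adjacent pair so that $j\notin an(i)$. Let $P_\gamma(i,j)$ consist of the parents $u$ of $j$ such that some short path from $i$ ends with $u\to j$. Then $P_\gamma(i,j)$ is a $\gamma$-local ancestral separator.

*Proof.* The relevant ancestral set is $an(\{i,j\})$, which contains no child of $j$. A short path within it therefore ends with $u\to j$. The node $u$ is a non-collider and belongs to $P_\gamma(i,j)$. ∎

The size of $P_\gamma(i,j)$ is at most the number of short paths, and at most the in-degree of $j$. Sparse Erdős–Rényi graphs, random regular graphs and suitable power law graphs have, with high probability, at most two short paths between any two nodes when $\gamma$ is a small multiple of $\log p$ (Anandkumar et al., 2012; Chen et al., 2023).

## 4 Algorithm Analysis and Asymptotics

### 4.1 Consistency

Our first assumption retains only part (i) of the path faithfulness condition of Sondhi and Shojaie.

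**Assumption 1 (Faithfulness of order $\eta$).** For some $\lambda\in(0,1)$, we have $|\rho(i,j\mid S)|\ge\lambda$ whenever $i,j$ are adjacent and $|S|\le\eta$. Also, $Ee^{t\xi_v}\le e^{\nu^2t^2/2}$ for all $t$ and $v$.

Write $\|\cdot\|_q$ for the operator norm on $\ell^q$.

**Assumption 2 (Bounded condition number).** For some $q\in[2,\infty]$ and $K>1$, we have $\|L\|_q\|L^{-1}\|_q\le K$.

We need one of two assumptions on the graph. Neither involves the edge weights. By Lemma 1, both hold if any two nodes are joined by at most $\eta$ short paths.

**Assumption 3A (Few short paths).** Every non-adjacent pair has a $\gamma$-local d-separator of size at most $\eta$, and any two nodes are joined by at most $h$ short paths.

**Assumption 3B (Local ancestral separation).** Every non-adjacent pair has a $\gamma$-local ancestral separator of size at most $\eta$.

Set
$$\theta=\frac{K-1}{K+1},\qquad \gamma^*=\frac{\log(1/\lambda)}{\log(1/\theta)}.$$

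**Theorem 1.** Suppose that Assumptions 1 and 2 hold, together with one of the following:

- **(a)** Assumption 3A and $\gamma\ge(1+\varepsilon)\gamma^*+C(K,\eta,h,\varepsilon)$, for some $\varepsilon>0$;
- **(b)** Assumption 3B, $q=2$, and $\gamma\ge2\gamma^*+2\log 8/\log(1/\theta)$;
- **(c)** Assumption 3B and $\gamma\ge C(K,\eta)\log(2/\lambda)$.

Here each $C$ depends only on its listed arguments. Then rPC-full with $\alpha=\lambda/2$ returns the skeleton of $G$ with probability at least $1-\delta$, provided that
$$n\ge C_0\nu^4\lambda^{-2}\{(\eta+2)\log p+\log(2/\delta)\},\tag{1}$$
where $C_0$ is an absolute constant. If the sets in Lemma 1 have size at most $\eta$, the same holds for rPC-approx.

Since $\log(1/\theta)\ge2/K$, the radius condition in (b) holds whenever $\gamma\ge K\log(8/\lambda)$. In that case $K$ may grow with $p$ at no cost in sample size.

A relation between $\gamma$ and $\lambda$ is also needed by Sondhi and Shojaie. The last step of their proof uses $\beta^\gamma=O(\lambda)$, where $\beta$ is their assumed decay rate.

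### 4.2 On the Condition Number Assumption

The earlier assumption $\max(\|\Sigma\|_2,\|\Sigma^{-1}\|_2)\le M$ implies Assumption 2 with $q=2$ and $K=M$. With equal error variances, walk-summability $\|B\|_2\le\beta<1$ permits $K=(1+\beta)/(1-\beta)$, for which $\theta=\beta$. Part (a) thus gives the same exponent as walk-summability, while allowing $\|B\|_2\ge1$.

The case $q=2$ restricts hubs. Scale so that $\|\Sigma\|_2=1$. Then $\sum_v\Sigma_{uv}^2\le\Sigma_{uu}$ and $\Sigma_{vv}\ge K^{-2}$, so $\sum_v\rho(u,v)^2\le K^2$. Assumption 1 now gives
$$d_{\max}\le K^2/\lambda^2 .$$
For fixed $K$, the sample size $\lambda^{-2}\log p$ is therefore at least of order $d_{\max}\log p$.

The case $q=\infty$ has no such restriction, because it bounds only the effects that each node *receives*. For example, equal error variances and $\sum_{u\in pa(v)}|b_{uv}|\le\beta<1$ give $\theta=\beta$, whatever the out-degrees. A single hub with $p-1$ children, weights $1/2$ and unit error variances has $K=9/4$ and $\lambda=(\eta+5)^{-1/2}$, although $\|\Sigma\|_2$ and $\|B\|_2$ both diverge.

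### 4.3 On the Local Separation Assumption

The leading constants in parts (a) and (b) are optimal among all estimators.

**Theorem 2.** Fix $K>1$ and $\varepsilon\in(0,1)$. Consider the Gaussian SEMs that satisfy Assumptions 1 and 2 in either of these settings:

- **(a)** Assumption 3A with $\eta,h\ge2$, any given $q\in[2,\infty]$, and $2\le\gamma\le(1-\varepsilon)\gamma^*$;
- **(b)** Assumption 3B with $\eta\ge\eta_0(K,\varepsilon)$, $q=2$, and $2\le\gamma\le2(1-\varepsilon)\gamma^*$.

There are $\lambda_0>0$ and $C$, depending only on $K,\varepsilon,\eta$, such that the following holds for $\lambda\le\lambda_0$ and $p\ge C\gamma^2$. For every $n$, every skeleton estimator has worst-case error probability at least $1/2$ over the class.

Assumptions 3A and 3B both ask for more than small local d-separators. Without some such addition, a bounded condition number gives no decay at all.

**Proposition 1.** For every $\eta\ge2$ there is a $K$ such that, for every $\gamma$, some Gaussian SEM has the following properties. Assumption 2 holds for all $q\in[2,\infty]$. Every non-adjacent pair has a $\gamma$-local d-separator of size at most two. One non-adjacent pair has $|\rho(i,j\mid S)|\ge1/K$ for all $|S|\le\eta$.

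## 5 Discussion

On graphs with few short paths, the condition number determines how far local separation must extend, and rPC attains the optimal radius to first order.

The results have some limits. We have not optimized the additive constant in Theorem 1(a), and we claim no sharpness for Theorem 1(c). The factor 2 is shown to be necessary only for large constant $\eta$. The proof of Theorem 2 uses an edge of very small weight, so the threshold could change under an additional lower bound on weights or further faithfulness conditions. Proposition 1 concerns decay only, as its models are not faithful. Models with latent variables are not treated.

## Appendix A. Proof of Theorem 1

Lemmas 2 and 3 bound inverses and path sums. Lemma 4 converts these bounds into decay of partial correlations, and Lemma 5 controls the sampling error.

Let $s\in[1,2]$ be the conjugate exponent of $q$. In this appendix, $\|\cdot\|$ denotes the $\ell^s$ norm or its operator norm. Put
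$$W=B^T,\qquad \Delta=\operatorname{diag}(\sigma)^{-1},\qquad A=L^T=(I-W)\Delta .$$
After multiplying all variables by a common constant, we may assume that
$$\|A^{-1}\|\le1,\qquad\|A\|\le K.\tag{2}$$
The diagonal entries give $1/K\le\sigma_v\le1$, and hence $\|We_v\|\le K$. With $m_v=A^{-1}e_v$, we have $\Sigma_{uv}=\langle m_u,m_v\rangle$.

If $N=an(N)$, both $A$ and $A^{-1}$ preserve the vectors supported on $N$. Thus (2) also holds for $A_{NN}$, which describes the marginal model on $N$.

For a function $\phi$ on the nodes, $R^\phi$ denotes the diagonal matrix with entries $R^{\phi(u)}$. The next lemma is the Combes–Thomas estimate.

**Lemma 2.** Suppose that the off-diagonal entries of $Q$ are supported on the edges of a graph, and $\|Q\|\|Q^{-1}\|\le K$. Let $R_0=1+1/(4K)$. If an integer-valued $\phi$ changes by at most one along edges, then $\|R_0^\phi Q^{-1}R_0^{-\phi}\|\le2\|Q^{-1}\|$.

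*Proof.* Let $Q_\pm$ retain the entries $Q_{uv}$ with $\phi(u)-\phi(v)=\pm1$. Each consists of submatrices of $Q$ with disjoint row sets and disjoint column sets, so $\|Q_\pm\|\le\|Q\|$. Therefore
$$R_0^\phi QR_0^{-\phi}-Q=(R_0-1)Q_++(R_0^{-1}-1)Q_-$$
has norm at most $1/(2\|Q^{-1}\|)$. A Neumann series gives the claim. ∎

Let $w(\pi)$ be the product of the weights on a directed path $\pi$. Define
$$N_k(v)=\Big(\sum_\pi|w(\pi)|^s\Big)^{1/s},$$
where the sum is over directed paths of length $k$ ending at $v$. Summing one edge at a time gives $N_k(v)\le K^k$.

**Lemma 3.** Suppose that (2) holds and any two nodes are joined by at most $h$ short paths. For each $\beta\in(\theta,1)$, there is $C=C(K,h,\beta)$ such that $N_k(v)\le C\beta^k$ for all $v$ and all $k\le\gamma$.

*Proof.* Choose $R$ and $\beta_1$ with $\theta<1/R<\beta_1<\beta$. Then
$$\mu=\tfrac12\{(R+1)-(R-1)K\}>0 .$$
Put $\kappa=\mu/(R+1)$, and choose positive integers $r,\ell$ such that
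$$2K^2R_0^{-r}\le\kappa,\qquad (2K/\mu)R^{-\ell}\le\beta_1^\ell .$$
Let $g=2\ell+2r+2$. Call an edge *good* if it lies on no cycle of length at most $g$, and *bad* otherwise.

*Step 1: a tree of good edges is well conditioned.* Fix $v$. Let $U$ contain $v$ and every node with a directed path to $v$ made of at most $\ell$ good edges. For each $u\in U\setminus\{v\}$, select the first edge of a shortest such path. The selected edges form a tree $T$ of depth at most $\ell$.

Delete the edges of $T$ from the skeleton to obtain $G^-$. Distinct nodes of $U$ are at distance greater than $2r+2$ in $G^-$. Otherwise, joining the connecting path to the path in $T$ would put a good edge on a cycle of length at most $g$. In particular, $U$ induces exactly the tree $T$.

For $a\in U$, let $F_a=pa(a)\setminus U$, and let $f_a$ be the restriction of $Ae_a$ to $F_a$. Then $\|f_a\|\le K$. Let $G_a$ be the subgraph induced by the proper ancestors of $a$. The vector $z_a=A^{-1}f_a$ is supported on $G_a$. Let $\tilde z_a$ be its restriction to nodes at distance less than $r$ from $F_a$ in $G_a$.

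Apply Lemma 2 on $G_a$, with $\phi$ the distance to $F_a$ truncated at $r$. This gives $\|z_a-\tilde z_a\|\le2KR_0^{-r}$. The residual $d_a=f_a-A\tilde z_a$ therefore satisfies $\|d_a\|\le\kappa$.

Both $\tilde z_a$ and $d_a$ are supported within distance $r$ of $F_a$ in $G_a$. Any such node is reached from $a$ by a path of length at most $r+1$ that starts with an edge of $G^-$. This path cannot meet $U$ again, since up to the first such meeting it would lie in $G^-$. Hence the supports avoid $U$, and are disjoint for different $a$.

For $y$ supported on $U$, we have
$$A\Big(y-\sum_{a\in U}y_a\tilde z_a\Big)=A_{UU}y+\sum_{a\in U}y_ad_a .$$
The vector in parentheses agrees with $y$ on $U$, so by (2) the left side has norm at least $\|y\|$. By disjointness, the last sum has norm at most $\kappa\|y\|$. Thus
$$\|A_{UU}y\|\ge(1-\kappa)\|y\|.\tag{3}$$

*Step 2: decay along good paths.* Let $\phi$ be the depth in $T$, and $J=(-1)^\phi$. Every nonzero off-diagonal entry $A_{uu'}$ of $A_{UU}$ has $\phi(u)=\phi(u')+1$. Consequently,
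$$R^\phi A_{UU}R^{-\phi}=\frac{R+1}{2}A_{UU}-\frac{R-1}{2}JA_{UU}J .$$
The matrix $J$ is an isometry. By (2) and (3), the displayed operator is bounded below by
$$\tfrac12(R+1)(1-\kappa)-\tfrac12(R-1)K=\mu/2 .$$
Hence $y=A_{UU}^{-1}e_v$ satisfies $\|R^\phi y\|\le2/\mu$.

Now $y_u=\sigma_uw(\pi_u)$, where $\pi_u$ is the path from $u$ to $v$ in $T$. Every directed path of $\ell$ good edges ending at $v$ lies in $U$, and so is one of these paths. Summing over such paths gives
$$\sum_{\pi\text{ good}}|w(\pi)|^s\le\{(2K/\mu)R^{-\ell}\}^s\le\beta_1^{\ell s}.\tag{4}$$

*Step 3: a path has few bad edges.* Let $\pi$ have length at most $\gamma-g$. A *detour* is a path of length at most $g$ whose two distinct ends lie on $\pi$, and which has no other node and no edge on $\pi$. Rerouting $\pi$ along a detour produces another short path with the same endpoints. Different detours produce different paths, so there are fewer than $h$ detours.

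Take a bad edge of $\pi$ and follow a cycle of length at most $g$ through it. Within $g$ steps the cycle leaves $\pi$, and its segment up to the next node of $\pi$ is a detour. Every bad edge is thus within $g$ steps along $\pi$ of an end of a detour. It follows that $\pi$ has at most $D=4hg$ bad edges.

*Step 4: summation.* For $k\le\gamma$, put $t=\lfloor\max(k-g,0)/\ell\rfloor$. Split the last $t\ell$ edges of each path into $t$ blocks of length $\ell$. At most $\ell+g$ edges remain.

By Step 3, at most $D$ blocks contain a bad edge, and there are at most $(t+1)^D$ choices for their positions. For each choice, sum block by block, moving backwards from $v$. Use (4) for good blocks, and the bound $K$ per edge elsewhere. We obtain
$$N_k(v)^s\le(t+1)^D\big\{\beta_1^{\ell(t-D)}K^{\ell D+\ell+g}\big\}^s .$$
Thus $N_k(v)\le C(k+1)^D\beta_1^k$, which suffices because $\beta_1<\beta$. ∎

**Lemma 4.** Under Assumption 2, let $S$ be a $\gamma$-local d-separator of $i,j$ with $|S|\le\eta$.

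- **(a)** If any two nodes are joined by at most $h$ short paths, then $|\rho(i,j\mid S)|\le C(K,\eta,h,\beta)\beta^\gamma$ for every $\beta\in(\theta,1)$.
- **(b)** If $S$ is an ancestral separator and $q=2$, then $|\rho(i,j\mid S)|\le2\theta^{\gamma/2}$.
- **(c)** If $S$ is an ancestral separator, then $|\rho(i,j\mid S)|\le C\beta^\gamma$, where $C$ and $\beta<1$ depend only on $K,\eta$.

*Proof.* Restrict the model to $an(\{i,j\}\cup S)$. Let $G'$ be obtained by deleting all edges out of $S$. On a path between $i$ and $j$ in $G'$, any node of $S$ is a collider. In cases (b) and (c), the distance between $i$ and $j$ in $G'$ therefore exceeds $\gamma$.

*Part (b).* We follow the method of Demko, Moss and Smith. Let $Q$ be $L^TL$ with the rows and columns in $S$ removed. Its spectrum lies in $[1,K^2]$, and $Q^{-1}$ is the partial covariance matrix given $S$.

An off-diagonal entry $Q_{uv}$ vanishes unless $u,v$ are adjacent or share a child, in which case their distance in $G'$ is at most two. Thus $(Q^k)_{ij}=0$ for $k<m=\lfloor\gamma/2\rfloor+1$.

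The rescaled Chebyshev polynomial $f$ of degree $m$ satisfies $f(0)=1$ and $|f|\le2\theta^m$ on $[1,K^2]$. Since $\{1-f(x)\}/x$ is a polynomial of degree $m-1$,
$$|(Q^{-1})_{ij}|=|\langle Q^{-1/2}e_i,f(Q)Q^{-1/2}e_j\rangle|\le2\theta^m\{(Q^{-1})_{ii}(Q^{-1})_{jj}\}^{1/2}.$$

*Parts (a) and (c): passing to $G'$.* Use primes for the SEM on $G'$ with the same remaining weights and the same error variances. The matrix $A'$ is $A$ with the off-diagonal entries of the rows in $S$ set to zero, so $\|A'\|\le2K$.

If $A'y=x$, then $Ay=x+z$ for some $z$ supported on $S$, and $y_S=(\Delta^{-1}x)_S$. Hence
$$(A^{-1})_{SS}\,z_S=(\Delta^{-1}x)_S-(A^{-1}x)_S .$$
In a topological order, $(A^{-1})_{SS}$ is triangular. It has order at most $\eta$, entries bounded by one, and diagonal entries at least $1/K$. It follows that $\|z\|\le C\|x\|$, and so $\|A'^{-1}\|\le C(K,\eta)$.

Taking $x=e_v$ shows that $m'_v-m_v\in\operatorname{span}\{m_u:u\in S\}$ for every $v$. The linearly independent vectors $m'_u$, $u\in S$, therefore span this same space. The residuals of $m_i,m_j$ after projection onto it are unchanged, and
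$$\rho(i,j\mid S)=\frac{\det\Sigma'_{iS,jS}}{(\det\Sigma'_{iS,iS}\det\Sigma'_{jS,jS})^{1/2}}.\tag{5}$$
Here $iS$ lists $i$ followed by $S$. Successive regression in a topological order gives $\det\Sigma'_{FF}\ge\prod_{v\in F}\sigma_v^2$. The denominator is thus at least $K^{-2(\eta+1)}$.

*Weighted bounds.* Let $\phi_v(u)=\min\{d(u,v),\gamma\}$. In case (a), $d(u,v)$ is the length of a shortest directed path from $u$ to $v$ in $G'$. In case (c), it is the distance in the skeleton of $G'$. We claim that
$$\|\beta^{-\phi_v}m'_v\|\le C\quad\text{for all }v.\tag{6}$$
In case (c), Lemma 2 applied to $A'$ gives (6) for some $\beta<1$.

In case (a), choose $\beta'\in(\theta,\beta)$. For $r\le\gamma$,
$$m'_v=\Delta^{-1}\sum_{k<r}W'^ke_v+A'^{-1}W'^re_v .$$
The first term vanishes where $\phi_v\ge r$. Each coordinate of $W'^re_v$ is a sum of at most $h$ path weights, so Lemma 3 gives $\|W'^re_v\|\le hN_r(v)\le C\beta'^r$. The restriction of $m'_v$ to $\{\phi_v=r\}$ therefore has norm at most $C\beta'^r$. Summing a geometric series proves (6).

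*The numerator.* Since $\|\cdot\|_2\le\|\cdot\|$ for vectors, (6) and the Cauchy–Schwarz inequality give
$$|\Sigma'_{uv}|\le C\beta^{t(u,v)},\qquad t(u,v)=\min_x\{\phi_u(x)+\phi_v(x)\}.$$
Each of the at most $(\eta+1)!$ terms of $\det\Sigma'_{iS,jS}$ contains a product $\Sigma'_{u_0u_1}\cdots\Sigma'_{u_{k-1}u_k}$ with $u_0=i$, $u_k=j$ and intermediate nodes in $S$. Its other factors are bounded. It suffices to show that $\sum_lt(u_l,u_{l+1})\ge\gamma$.

Suppose otherwise. Then no truncation occurs in the minimizers, and $G'$ contains a walk from $i$ to $j$ of length less than $\gamma$. In case (c) this is already a contradiction.

In case (a), each piece of the walk consists of two directed paths from a common source, so all its colliders lie in $S$. Take a shortest walk from $i$ to $j$ in $G'$ whose colliders all lie in $an(S)$. It does not repeat an endpoint.

Suppose it repeats an interior node $v$, and remove the part between two occurrences. The joined occurrence is a collider only if the walk entered the first occurrence through an arrowhead. In that case, either the first occurrence was a collider, or the walk continued along a directed path to a collider, by acyclicity. Either way $v\in an(S)$, contradicting minimality.

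The walk is therefore a short path with no non-collider in $S$ and all colliders in $an(S)$. This contradicts the choice of $S$. The numerator of (5) is thus at most $C\beta^\gamma$ in absolute value. ∎

If $q=2$ and $\|B\|_2<1$, then $\|W'^re_v\|\le\|B\|_2^r$ without any count of paths. The proof of (a) therefore also covers the walk-summable case for arbitrary local d-separators, with any $\beta\in(\|B\|_2,1)$.

**Lemma 5.** Under the tail condition of Assumption 1 and (1), with probability at least $1-\delta$,
$$|\hat\rho(i,j\mid S)-\rho(i,j\mid S)|\le\lambda/5\quad\text{for all }i\ne j\text{ and }|S|\le\eta .$$

*Proof.* For $|F|\le\eta+2$, every unit projection of $\Sigma_{FF}^{-1/2}X_F$ is a unit linear combination of the $\xi_v$. This vector is therefore isotropic and $\nu$-sub-Gaussian. By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-t^2}$ its sample second moment matrix is within $C\nu^2\max(x,x^2)$ of the identity in spectral norm, where $x=(\sqrt{|F|}+t)/\sqrt n$.

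Take $t^2=(\eta+2)\log p+\log(2/\delta)$ and $e=\lambda/10$. A union bound gives, for all such $F$,
$$(1-e)\Sigma_{FF}\preceq\hat\Sigma_{FF}\preceq(1+e)\Sigma_{FF}.$$
Schur complements preserve these inequalities. Rescale the population partial covariance matrix of $i,j$ given $S$ to have unit diagonal, and let $\hat C$ be the sample version under the same rescaling.

Testing against $(1,1)$ and $(1,-1)$ gives $|\hat C_{12}-\rho|\le e$. Also $(\hat C_{11}\hat C_{22})^{1/2}\in[1-e,1+e]$, so $|\hat\rho-\hat C_{12}|\le e|\hat\rho|\le e$. ∎

*Proof of Theorem 1.* Apply Lemma 4, with $\beta=\theta^{1/(1+\varepsilon)}$ in case (a). In each case, the condition on $\gamma$ makes the partial correlation given the separator at most $\lambda/4$ in absolute value.

On the event of Lemma 5, its sample value is at most $9\lambda/20<\alpha$, so every non-edge is deleted. Every test of a true edge has value at least $4\lambda/5>\alpha$, so no true edge is deleted. In particular, $P_\gamma(i,j)$ always remains among the neighbours of $j$, which proves the statement about rPC-approx. ∎

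## Appendix B. Proof of Theorem 2

We construct a pair $i,j$ whose dependence survives every small conditioning set, although it is carried entirely by long paths. An arbitrarily weak edge $i\to j$ then satisfies Assumption 1.

All errors are standard Gaussian, so $L=I-B$. Put $\beta=\theta^{1+\varepsilon}$ in case (a), and $\beta=\theta^{(1+\varepsilon)/2}$ in case (b). Positive constants $c,C$ do not depend on $\gamma$. The *total effect* of $u$ on $v$ is $[(I-B)^{-1}]_{vu}$.

**Lemma 6.** There are $0<a_1<a_0$ and $K'<K$ with the following property. For every $\gamma\ge2$, there is a DAG $\Gamma$ with at most $C\gamma^2$ nodes, a weight matrix $B_1$, an input node and a set of output nodes, such that:

1. $\|B_1\|_2\le2$, and all edge weights are at least $c$ in absolute value;
2. for $a\in[0,a_0]$, the condition number of $I-aB_1$ is at most $K'$ in both $\ell^2$ and $\ell^q$;
3. every output is at distance at least $\gamma$ from the input;
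4. for $a\in[a_1,a_0]$, under the weights $aB_1$ the input has total effect at least $c\beta^\gamma/\gamma$ in absolute value on some output.

In case (a), $\Gamma$ is a directed path. In case (b), its in-degrees are at most some $\eta_0(K,\varepsilon)\ge2$.

*Proof.* In case (a), take a directed path of length $\gamma$ with unit weights, from the input to a single output. Let $\beta=a_1<a_0<\theta$ and $K'=(1+a_0)/(1-a_0)$.

In case (b), write $K_a=(1+4a^2)^{1/2}$, so that
$$\frac{2a}{1+K_a}=\Big(\frac{K_a-1}{K_a+1}\Big)^{1/2}.$$
Since $\beta<\theta^{1/2}$, we can choose $a_1<a_0$ with $K_{a_0}<K$ and with this ratio at least $\beta$ for $a\ge a_1$.

We use a strictly triangular matrix that is nearly symmetric, an idea going back to Kahan (1973). Let
$$c_N=\sum_{k=1}^N\frac1k,\qquad\zeta(\omega)=\sum_{k=1}^N\frac{\omega^k}{kc_N}.$$
The classical bound $|\sum_{k\le N}\sin(kx)/k|\le2$ gives $|\operatorname{Im}\zeta|\le2/c_N$ on the closed unit disc. Let $Z$ be the Toeplitz matrix on $\{0,\dots,T\}$ with nonzero entries $Z_{t+k,t}=1/(kc_N)$, $1\le k\le N$. Then $\|Z\|_2\le1$ and $\|Z-Z^T\|_2\le4/c_N$.

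Let $H$ be the skew-symmetric matrix on $\{0,\dots,\gamma\}$ with nonzero entries $H_{x+1,x}=1=-H_{x,x+1}$, and put $B_1=H\otimes Z$. Every edge increases $t$ and changes $x$ by one. The graph is therefore acyclic, with in-degrees at most $\eta_0=2N$. Its input is $(0,0)$ and its outputs are the nodes $(\gamma,t)$. Properties 1 and 3 follow.

The matrix $B_1$ is within $4/c_N$ of the skew-symmetric matrix $H\otimes(Z+Z^T)/2$, which has norm at most two. The singular values of $I-aB_1$ thus lie in $[1-4a/c_N,\,K_a+4a/c_N]$. Fix $N$ large enough that property 2 holds and $6a_0/c_N\le1/2$.

The total effect of the input on $(\gamma,t)$ is the coefficient of $\omega^t$ in
$$F(\omega)=[(I-a\zeta(\omega)H)^{-1}]_{\gamma0}.$$
On a closed disc of radius $r=r(N)>1$, we have $|\operatorname{Im}\zeta|\le3/c_N$. There the normal matrix $I-a\zeta H$ has eigenvalues with real part at least $1/2$, so $|F|\le2$. The coefficient of $\omega^t$ is therefore at most $2r^{-t}$ in absolute value.

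The leading minors of $I-aH$ satisfy $D_k=D_{k-1}+a^2D_{k-2}$ with $D_0=D_1=1$. Hence $0<D_k\le\{(1+K_a)/2\}^k$, and for $a\in[a_1,a_0]$,
$$|F(1)|=a^\gamma/D_{\gamma+1}\ge c\beta^\gamma .$$
Choose $T=\lceil C\gamma\rceil$ so that the coefficients beyond $T$ contribute at most half of this lower bound. One of the first $T+1$ coefficients then satisfies property 4. ∎

*Proof of Theorem 2.* Take $\eta+1$ copies of $\Gamma$ with weights $aB_1$. Select an output, and write $o_k$ for its $k$th copy. Add a node $i$ with an edge of weight $\tau$ to each input. Add a node $j$ with edges $o_k\to j$ of weights $\tau_k\in[\tau/2,\tau]$. Pad the graph with isolated nodes. For a small constant $\tau\le a_0$, the condition numbers in $\ell^2$ and $\ell^q$ are below $K$ for all $a\in[0,a_0]$.

*The graph assumptions hold with or without an edge $i\to j$.* In case (a), no short path traverses a whole branch from $i$ to $j$. Interior nodes of different branches are joined by at most four paths that traverse no whole branch. These form two pairs, each of total length greater than $2\gamma$, so at most two are short. Any other two nodes are joined by at most two paths that traverse no whole branch. Lemma 1 gives Assumption 3A.

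In case (b), all in-degrees except that of $j$ are at most $\eta$. By property 3, $P_\gamma(u,j)$ contains at most $i$ and the selected output in the copy containing $u$. Lemma 1 gives Assumption 3B.

*Faithfulness of the edges.* For an edge $u\to v$ and $|S|\le\eta$, let $f(a)=\det\Sigma_{uS,vS}$, where $\Sigma=(I-B)^{-1}(I-B)^{-T}$. By a Neumann series, $|f|\le C$ on the complex neighbourhood $\mathcal D$ of $[0,a_0]$ of radius $1/(4K)$.

At $a=\tau$, we have $\Sigma=I+B+B^T+O(\tau^2)$. Hence $f(\tau)=b_{uv}+O(\tau^2)$, with $|b_{uv}|\ge c\tau$. Fix $\tau$ small enough that $|f(\tau)|\ge c'>0$ for all these functions.

The analytic functions on $\mathcal D$ with $|f|\le C$ and $|f(\tau)|\ge c'$ form a compact family, by Montel's theorem. For each member, choose a closed rectangle in $\mathcal D$ around $[0,a_0]$ with no zero on its boundary. By Rouché's theorem, nearby members have the same number of zeros $z_l$ inside it. The minimum modulus principle then gives $|f(a)|\ge c\prod_l|a-z_l|$ on $[0,a_0]$. A finite cover of the family shows that, for $a$ uniform on $[a_1,a_0]$ and $0<x<1$,
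$$\Pr(|f(a)|\le x)\le Cx^c .\tag{7}$$

*The pair $i,j$.* Put $v_k=\operatorname{cov}(X_i,X_{o_k}\mid S)$. These numbers do not depend on the $\tau_k$, and $\operatorname{cov}(X_i,X_j\mid S)=\sum_k\tau_kv_k$. Draw the $\tau_k$ uniformly from $[\tau/2,\tau]$, independently of each other and of $a$. Then
$$\Pr\Big(\Big|\sum_k\tau_kv_k\Big|<x\max_k|v_k|\Big)\le Cx .\tag{8}$$

The number of choices of output, edge and set $S$ is polynomial in $\gamma$, since isolated nodes can be ignored. Take $x=\gamma^{-C}$ with $C$ large. By a union bound, some choice of $a$ and $(\tau_k)$ avoids all events in (7) and (8). Fix it, and select the output given by property 4.

Every $S$ with $|S|\le\eta$ misses some copy $k$. For that copy, $v_k$ equals $\tau\operatorname{var}(X_i\mid S)$ times the total effect in property 4. The eigenvalues of $\Sigma$ are bounded above and away from zero. Consequently, for every edge and also for the pair $i,j$, all partial correlations of order at most $\eta$ have absolute value at least
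$$\gamma^{-C}\beta^\gamma\ge\gamma^{-C}\lambda^{1-\varepsilon^2}>\lambda .$$
The last inequality holds for small $\lambda$, because $\gamma=O(\log(1/\lambda))$.

*Conclusion.* Call this model $P_0$, and obtain $P_w$ by adding $i\to j$ with weight $w\ne0$. By continuity, $P_w$ satisfies Assumptions 1 and 2 for small $w$. The two models have different skeletons. For fixed $n$, the total variation distance between $P_w^{\otimes n}$ and $P_0^{\otimes n}$ tends to zero as $w\to0$. The two error probabilities of any estimator therefore sum to at least $1-o(1)$, and its worst-case error is at least $1/2$. ∎

## Appendix C. Proof of Proposition 1

All errors are standard Gaussian. We define DAGs $H_m$ with a source $a$ and a sink $b$. The graph $H_0$ is the edge $a\to b$ with weight one. To form $H_{m+1}$, take copies $H',H''$ of $H_m$, with terminals $a',b'$ and $a'',b''$. Add new terminals $a,b$ and the edges
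$$a\xrightarrow{1/2}a',\qquad a\xrightarrow{2}a'',\qquad b'\xrightarrow{-4}a'',\qquad b'\xrightarrow{2}b,\qquad b''\xrightarrow{1/2}b .$$
All in-degrees and out-degrees are at most two. Every directed path from $a$ to $b$ in $H_m$ has length at least $2m+1$.

Write $t(x,y)$ for the total effect of $x$ on $y$. Induction gives $t(a,b)=1$. It also gives, for $x\in H'$ and $y\in H''$,
$$t(a,x)=\tfrac12t(a',x),\qquad t(y,b)=\tfrac12t(y,b''),\qquad t(a,y)=t(x,b)=0,$$
$$t(x,y)=-4\,t(x,b')\,t(a'',y).$$
It follows that $\sum_x|t(x,b)|\le4$. The quantity $\sum_x|t(x,y)|+16|t(a,y)|$ is then at most 20 when $y$ is a terminal. By the displayed identities, it does not increase when the graph containing $y$ is used as $H'$ or $H''$.

The absolute row sums of $(I-B)^{-1}$ are thus at most 20. The construction is symmetric under reversal of all edges, so the same holds for the column sums. By interpolation, the condition numbers of $H_m$ are bounded uniformly in $m$ and $q$.

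Take $N$ copies of $H_\gamma$. Add edges of weight one from a new node $i$ to each source, and from each sink to a new node $j$. All condition numbers are at most some $K=K(N)$.

A non-adjacent pair not containing $j$ is d-separated by the parents of its later node, of which there are at most two. For $(u,j)$, condition on the sink of the copy containing $u$, or on the empty set if $u=i$. Any unblocked path must then run from $i$ to $j$ along a directed path through a copy with no conditioned node. Such a path has length greater than $\gamma$.

Finally, let $|S|\le\eta$, and regress a sink on $(X_i,X_S)$. The copies are independent given $X_i$, so this regression involves only $i$ and that sink's copy. The coefficient of $X_i$ is one if $S$ misses the copy. Otherwise it is bounded in magnitude by an absolute constant $C_1$, because the model on $i$ and one copy has an absolutely bounded condition number. Taking $N\ge(C_1+1)\eta+1$ gives
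$$\operatorname{cov}(X_i,X_j\mid S)\ge\operatorname{var}(X_i\mid S).$$
Hence $\rho(i,j\mid S)\ge\{\operatorname{var}(X_i\mid S)/\operatorname{var}(X_j\mid S)\}^{1/2}\ge1/K$. ∎
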